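# What a Buffer Slot Is Worth in the Mist: The Optimal Throughput–Memory Tradeoff under Markov-Modulated Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network processor often learns the work and the profit of a packet only by spending cycles on it. We determine how fast the best long-run throughput of such a system approaches its fluid bound as the buffer size $B$ grows. We assume that the statistics are known, that traffic is Markov-modulated with bounded batches that can always be empty, and that the knowledge about a packet evolves on a finite state space. The result holds at every load and with arbitrary profits. It covers a single queue, and any network in which the processors that cannot stall are identical.

Exactly two behaviors occur. Under an explicit linear degeneracy, the optimal throughput gap is $\Theta(1/B)$. Otherwise it decays exponentially in $B$, and we give the exact exponent, with a lower bound for all online algorithms and a matching algorithm. For an overloaded single queue in which unparsed packets are in surplus, the exponent has a closed form. The optimal algorithm may hold back its most profitable packets. On a simple example with maximal work $W$, scheduling by profit-to-work ratio needs $\Omega(W)$ times more memory for the same small gap.

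## 1. Introduction

Nested headers and cache misses can hide the cost and the worth of a packet until a processor has started to work on it. Cohen and Scalosub [1] modeled this by a bounded buffer in which some packets must be *parsed* before their work and profit become known. They singled out two dilemmas. The admission dilemma is how much space to give to unknown packets. The scheduling dilemma is whether to parse them or to advance the known ones.

For maximal work $W$, maximal profit $V$ and at most $M$ unknown arrivals per cycle, they showed that the competitive ratio is $\Omega(\min\{VW,M\})$ and $O(M\log V\log W)$. Their lower bound holds for every buffer size, and on traffic drawn from a fixed distribution. It measures what a clairvoyant scheduler gains by knowing which packets to pick. It does not say which algorithm is best among those that must parse, or how much memory that algorithm needs. We answer these two questions for Markov-modulated traffic and large buffers.

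The following example shows what is at stake. Let $W\ge5$. In each cycle, one unknown packet arrives with probability $1/2$. With equal probabilities it has work $1$ and profit $1$, or work $W$ and profit $2W$. The processor is overloaded, so some unknown packets must be rejected. A long packet that has been parsed has the best profit-to-work ratio in the system, and it is natural to finish it at once.

This choice wastes memory. Throughput is lost here when a pause in the traffic leaves the processor idle. A buffer of unparsed packets gives little protection against a pause, since they may all turn out to be short. A buffer of parsed long packets holds a large and certain amount of work. We show that keeping the long packets waiting reduces the memory needed for a given small loss by a factor of $\Omega(W)$.

In general such a reserve also has a cost, because it takes space that a burst of valuable packets may need. Our main theorem finds the exact balance between these risks.

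### 1.1. System Model

**Packets and processors.** The *state* of a packet records its location and everything known about it. It belongs to a finite set $S$, partitioned into sets $S_j$, one for each buffer. Buffer $j$ has room for $b_jB$ packets, where $b_j>0$ is fixed.

There are $m$ processing elements (PEs). PE $i$ has its own finite set $O_i$ of *operations*. One of them is idling, which has no effect and no profit. Every other operation $o$ has an input state $x(o)$. Applied to a packet in that state, it earns expected profit $r(o)$ and moves the packet to $y\in S\cup\{\bot\}$ with probability $P(o,y)$, independently of everything else. Here $\bot$ means that the packet leaves. We write $Y_o\in\mathbb Z^S$ for the resulting change in the vector of packet counts, and $\mu_o=\mathbb EY_o$.

Cycle $t$ has two steps.

1. In the *arrival step*, a batch $A_t\in\mathbb Z_{\ge0}^S$ arrives. The algorithm then drops any packets it chooses, new or old, so that all buffers are within capacity.
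2. In the *processing step*, every PE performs one operation, with different PEs acting on different packets. A packet that moves to another buffer is kept or dropped there in the next arrival step.

Let $N_t$ be the vector of counts at the end of cycle $t$, with $N_0=0$. We assume the following throughout.

- **(A1)** Traffic is modulated by an exogenous, finite, irreducible Markov chain $\xi_t$. Given the chain, the batches are independent and the law of $A_t$ depends only on $\xi_t$. Batches have bounded size, and are empty with positive probability in every modulating state. Their long-run mean is $\lambda\neq0$.
- **(A2)** No packet can be processed forever. That is, there is no nonempty $F\subseteq S$ in which every state is the input of an operation that surely keeps the packet in $F$.
- **(A3)** Say that a PE *can stall* if each of its non-idle operations leaves the state unchanged with positive probability. The PEs that cannot stall are identical.

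Assumption (A3) holds for one PE, for identical cores, and for networks with geometric service times.

The *single queue* of [1] has one PE and one buffer, with $b_1=1$. A known packet has state $(j,v)$, where $j\le W$ is its remaining work and $v\ge1$ its profit. Processing reduces $j$ by one, and delivers the packet when $j$ reaches $0$. An unknown packet is in one of finitely many *$U$-states*, each with its own distribution of work and profit. Its first processing cycle reveals both. The general model also allows gradual parsing, a choice between parsing methods, and separate fast and slow paths.

**Throughput.** An online algorithm may be randomized. It knows the model and the history so far, including the modulating states. Its throughput $TP(\mathrm{Alg})$ is the lower limit of its expected average profit per cycle. The *fluid bound* is

$$
TP_\infty=\max\Big\{\sum_o r(o)\pi_o\ :\ \pi,\delta\ge0,\quad \lambda+\sum_o\pi_o\mu_o=\delta,\quad \sum_{o\in O_i}\pi_o=1\ \ \forall i\Big\}.\tag{1}
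$$

Here $\pi_o$ is the frequency of operation $o$, and $\delta_x$ is the drop rate in state $x$. This bound pays for parsing, and Theorem 1 shows that it is the limit of the optimal throughput as $B\to\infty$. We study

$$
\mathrm{gap}(B)=TP_\infty-\sup_{\mathrm{Alg}}TP(\mathrm{Alg}).
$$

**Prices.** The dual of (1) minimizes $\lambda\cdot u+\sum_ip_i$ subject to

$$
u\ge0,\qquad g(o):=p_i-r(o)-u\cdot\mu_o\ge0\quad(o\in O_i).
$$

Every linear program with a finite optimum has a strictly complementary pair of optimal solutions [17]. Fix such a pair. Then $\pi_o>0$ if and only if $g(o)=0$, and $\delta_x>0$ if and only if $u_x=0$.

Call $o$ *efficient* if $\pi_o>0$, and call $x$ *expendable* if $\delta_x>0$. By complementary slackness, these are exactly the variables that are positive in some optimal solution of (1). So the notions do not depend on the pair chosen, and identical PEs have the same efficient operations.

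Let $X\subseteq S$ consist of the states with $\lambda_x>0$ and the states reachable from them by efficient operations. A *weight vector* is an $f\in\mathbb R^X$, extended by zero to the other states and to $\bot$.

The system is *critical* if there is a weight vector $f\ne0$ such that

- $f$ vanishes on the expendable states, and
- for each PE, $f\cdot\mu_o$ has the same value for all its efficient operations.

A single queue at load exactly $1$ is an example.

### 1.2. Related Work

Bounded buffers with heterogeneous work were studied by competitive analysis in [2], and together with heterogeneous profits in [3, 4]. Those papers assume that packets are known on arrival. Our model of limited knowledge comes from [1]. Describing partial knowledge by a Markov chain is standard in queueing theory, where index policies minimize mean holding costs with an unbounded buffer [5, 6]. Joint admission and scheduling with finite buffers has been solved asymptotically in heavy traffic, at the diffusion scale [7] and the moderate deviation scale [8]. We keep the load fixed.

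Backpressure [9] and its drift-plus-penalty form [10] give gaps of order $1/B$ in many network models. Under conditions on the dual problem, Huang and Neely [11] proved exponential concentration of the backlog, and Supittayapornpong and Neely [12] obtained exponentially small gaps with finite buffers. These results do not identify the best exponent.

Risk-sensitive control of queues has been studied through differential games [13, 14]. Venkataramanan and Lin [15] related optimal overflow exponents to Lyapunov drift.

Closest to our work is that of Banerjee, Kanoria and Qian [16], who found the optimal exponent of lost demand in a closed network. We borrow their idea of optimizing a resting point and building a scale-invariant Lyapunov function around it. In their model the population is fixed, the objective counts lost demands, and the randomness comes from the demands. Here the algorithm admits and discards packets with unequal profits, and it chooses which random outcomes to expose itself to.

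### 1.3. Our Contribution

For a weight vector $f$, define

$$
\Lambda(f)=\lim_{t\to\infty}\frac1t\ln\mathbb E\,e^{f\cdot(A_1+\dots+A_t)},\qquad \psi_o(f)=\ln\mathbb E\,e^{f\cdot Y_o},
$$

$$
H(f)=\Lambda(f)+\sum_{i=1}^m\ \min_{o\in O_i\text{ efficient}}\psi_o(f).
$$

Call $f$ *admissible* if $f_x\le0$ for all expendable $x$. Call it a *threat* if it is admissible and $H(f)>0$. Informally, a threat is a weighting for which $\mathbb E\,e^{f\cdot N_t}$ grows exponentially as long as the algorithm wastes nothing.

The possible buffer contents, scaled by $B$, form the polytope

$$
\Delta=\Big\{n\in\mathbb R_{\ge0}^X:\ \sum_{x\in S_j\cap X}n_x\le b_j\ \ \forall j\Big\}.
$$

Put $\sigma(f)=\max_{n\in\Delta}f\cdot n$, and define

$$
J(n)=\inf_{f\text{ a threat}}\big(\sigma(f)-f\cdot n\big),\qquad \gamma=\sup_{n\in\Delta}J(n).\tag{2}
$$

If there are no threats, then $\gamma=\infty$.

**Theorem 1.** *Assume (A1)–(A3).*

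*(a) If the system is not critical, then $\gamma>0$ and, with the convention $\ln0=-\infty$,*
$$\lim_{B\to\infty}-\frac1B\ln\mathrm{gap}(B)=\gamma.$$

*(b) If the system is critical, then $\mathrm{gap}(B)=\Theta(1/B)$.*

So when $0<\gamma<\infty$, the least $B$ that gives a gap of at most $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\gamma$ as $\varepsilon\to0$. In a critical system it is $\Theta(1/\varepsilon)$.

Section 2 proves the lower bounds. Section 3 explains the ideas behind the algorithm, and Section 4 presents it and completes the proof of Theorem 1. Section 5 evaluates $\gamma$ for a single queue with a surplus of unknown packets, and analyzes the example above. These results concern stochastic traffic. They do not change the worst-case ratios of [1].

## 2. Lower Bounds

From here on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on a fixed target exponent, but not on $B$, on time, or on the algorithm being bounded. We write $\mathcal F_t$ for the history at the end of cycle $t$.

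We use two standard facts about modulated traffic, recalled in Appendix A. There are functions $\eta_f>0$, continuous in $f$, and a vector-valued function $\varphi$, such that

$$
\mathbb E\big[e^{f\cdot A_{t+1}}\eta_f(\xi_{t+1})\mid\mathcal F_t\big]=e^{\Lambda(f)}\eta_f(\xi_t),\tag{3}
$$

$$
\mathbb E\big[A_{t+1}+\varphi(\xi_{t+1})\mid\mathcal F_t\big]=\lambda+\varphi(\xi_t).\tag{4}
$$

### 2.1. Accounting for lost throughput

Let $o_1,\dots,o_m$ be the operations of cycle $t$, and let $D_t$ count the packets dropped in it. The *loss* of the cycle is

$$
L_t=\sum_ig(o_i)+u\cdot D_t\ge0.
$$

Each inefficient operation, and each drop in a non-expendable state, adds between $c$ and $C$ to $L_t$. Nothing else contributes. We call the cycle *faulty* if $L_t>0$. Whether a cycle is faulty is determined before the outcomes of its operations are drawn.

**Lemma 2.** *The expected profit of any algorithm in the first $T$ cycles is*
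$$T\cdot TP_\infty-\sum_{t\le T}\mathbb EL_t+O(B).$$

*Proof.* We have $N_t-N_{t-1}=A_t-D_t+\sum_iY_{o_i}$ and $r(o_i)+u\cdot\mu_{o_i}=p_i-g(o_i)$. Hence the expected profit of cycle $t$ is

$$
\sum_ip_i+\mathbb E[u\cdot A_t]-\mathbb EL_t-\mathbb E[u\cdot(N_t-N_{t-1})].
$$

Sum over $t$. By (4), $\sum_{t\le T}\mathbb EA_t=T\lambda+O(1)$. Also $N_T=O(B)$, and $\lambda\cdot u+\sum_ip_i=TP_\infty$ by duality. ∎

### 2.2. The exponential bound

**Theorem 3.** *If $\gamma<\gamma'<\infty$, then every online algorithm satisfies*
$$TP_\infty-TP(\mathrm{Alg})\ge c\,e^{-\gamma'B}/B.$$

*Proof.* As $f$ ranges over the threats, the open sets $\{n:\sigma(f)-f\cdot n<\gamma'\}$ cover $\Delta$. Fix a finite subcover, and let $\kappa>0$ be the least value of $H$ on its threats.

Fix $t$ and condition on $\mathcal F_t$. The content after the arrival step of cycle $t$, restricted to $X$, equals $Bn$ for some $n\in\Delta$. It differs from $N_t$ on $X$ by $O(1)$. Choose $f$ from the subcover with $\sigma(f)-f\cdot n<\gamma'$, and write $\sigma=\sigma(f)$. For $s\ge t$ put

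$$
Z_s=e^{f\cdot N_s}\eta_f(\xi_s),\qquad Z^+_{s+1}=e^{f\cdot(N_s+A_{s+1})}\eta_f(\xi_{s+1}).
$$

The capacity constraints give $Z_s,Z_{s+1}^+\le Ce^{\sigma B}$. The choice of $f$ gives $Z_t\ge ce^{(\sigma-\gamma')B}$.

By (3), $\mathbb E[Z^+_{s+1}\mid\mathcal F_s]=e^{\Lambda(f)}Z_s$. Now suppose that cycle $s+1$ is not faulty. Its drops do not decrease $f\cdot N$, since $f$ is admissible, and all its operations are efficient. So, given everything up to and including the decisions of that cycle, the expectation of $Z_{s+1}$ is at least $e^{H(f)-\Lambda(f)}Z^+_{s+1}$.

Let $I_s$ indicate that none of the cycles $t+1,\dots,s$ is faulty. Let $z_s=\mathbb E[Z_sI_s]$, and let $q_s$ be the probability that $s$ is the first faulty cycle after $t$. Then

$$
z_{s+1}\ \ge\ e^{H(f)-\Lambda(f)}\,\mathbb E[Z^+_{s+1}I_{s+1}]\ \ge\ e^{H(f)}z_s-Ce^{\sigma B}q_{s+1}.
$$

Multiply by $e^{-H(f)(s+1-t)}\le1$ and sum over $t\le s<t+\ell$. This yields

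$$
Ce^{\sigma B}\sum_{s=t+1}^{t+\ell}q_s\ \ge\ z_t-e^{-\kappa\ell}z_{t+\ell}\ \ge\ e^{\sigma B}\big(ce^{-\gamma'B}-Ce^{-\kappa\ell}\big).
$$

Choose $\ell=O(B)$ so that $Ce^{-\kappa\ell}\le\frac c2e^{-\gamma'B}$. Whatever the history, the next $\ell$ cycles then contain a faulty one with probability at least $ce^{-\gamma'B}$. Divide time into windows of length $\ell$ and apply Lemma 2. ∎

### 2.3. Critical systems

In a critical system, some weighted count of the packets fluctuates, and correcting it always causes a loss. A standard second-moment argument measures this loss. We write $f\cdot A\equiv0$ if $f\cdot A_t=0$ almost surely in every modulating state.

**Theorem 4.** *In a critical system, every online algorithm satisfies $TP_\infty-TP(\mathrm{Alg})\ge c/B$.*

*Proof.* Let $f$ be as in the definition of criticality. Let $d_i$ be the common value of $f\cdot\mu_o$ over the efficient operations of PE $i$. The balance equation in (1) gives $\lambda\cdot f+\sum_id_i=f\cdot\delta=0$.

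Put $R_t=f\cdot(N_t+\varphi(\xi_t))$, so that $|R_t|\le CB$. Then $R_t-R_{t-1}=\alpha_t+\beta_t+\zeta_t$, where

$$
\alpha_t=f\cdot\big(A_t-\lambda+\varphi(\xi_t)-\varphi(\xi_{t-1})\big),\qquad
\beta_t=\sum_if\cdot(Y_{o_i}-\mu_{o_i}),
$$

$$
\zeta_t=\sum_i(f\cdot\mu_{o_i}-d_i)-f\cdot D_t.
$$

By (4), $\alpha_t$ has mean zero given $\mathcal F_{t-1}$. The term $\beta_t$ has mean zero given everything up to and including the decisions of cycle $t$. Both are bounded. Efficient operations and drops in expendable states contribute nothing to $\zeta_t$, so $|\zeta_t|\le CL_t$. Therefore

$$
\mathbb ER_t^2\ \ge\ \mathbb ER_{t-1}^2+\mathbb E\alpha_t^2+\mathbb E\beta_t^2-CB\,\mathbb EL_t.\tag{5}
$$

Suppose first that $f\cdot A\not\equiv0$. By (A1), $f\cdot A_t$ has positive variance in some modulating state. So the long-run average of $\mathbb E\alpha_t^2$ is at least $c$.

Suppose next that $f\cdot A\equiv0$, so that $\sum_id_i=0$. By Lemma A.2, some $d_i$ is negative, and hence another is positive. These two PEs are not identical, so one of them can stall. For each efficient operation of that PE, $f\cdot Y_o$ has a nonzero mean and an atom at zero, and thus a positive variance. It follows that

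$$
\mathbb E\beta_t^2\ge c\Pr[L_t=0]\ge c-C\,\mathbb EL_t.
$$

In both cases, average (5) over $t\le T$ and let $T\to\infty$. Since $R_t^2\le CB^2$, the long-run average of $\mathbb EL_t$ is at least $c/B$. Lemma 2 completes the proof. ∎

## 3. Algorithmic Concepts

The proof of Theorem 3 suggests four principles.

**Treat all efficient moves as free.** By Lemma 2, the choice among efficient operations has no direct effect on long-run profit. This remains true when one packet has a much better profit-to-work ratio than another. The whole freedom of choice can therefore be used to avoid faulty cycles.

**Keep a reserve.** The exponent $J(n)$ measures how safe the content $Bn$ is. The algorithm aims at a content that nearly maximizes $J$. It watches the relative shortage of every kind of packet, and of free space in every buffer.

**Judge an operation by its exponential moment.** Parsing is a gamble, and a rare failure may come from a long run of bad outcomes. The algorithm therefore compares operations by $\psi_o(f)$. Backpressure would compare them by the mean $f\cdot\mu_o$.

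**Alternate between fill and steer.** Like the algorithm of [1], ours has two phases. One builds the reserve, and the other maintains it at no loss. Maintenance fails so rarely that the reserve can be rebuilt from scratch each time.

## 4. An Optimal Algorithm

### 4.1. Weights

Fix a target $0<\gamma'<\gamma$. Either $J\equiv\infty$, or $J$ is finite, concave and nonnegative on $\Delta$. In the latter case, $J((1-\epsilon)n+\epsilon n')\ge(1-\epsilon)J(n)$ for all $n,n'\in\Delta$. So in both cases there is an interior point $n^*$ of $\Delta$ with $J(n^*)>\gamma'$.

For a deviation $y\in\mathbb R^X$, define one linear form for each state in $X$ and one for each buffer:

$$
s_x(y)=-\frac{y_x}{n^*_x},\qquad s_j(y)=\frac{\sum_{x\in S_j\cap X}y_x}{b_j-\sum_{x\in S_j\cap X}n^*_x}.
$$

These are the relative shortages. We have $n^*+y\in\Delta$ exactly when all of them are at most $1$.

Let $k$ be the number of forms, and choose $\nu\ge2$ with $\gamma'k^{1/\nu}<J(n^*)$. Define

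$$
G(y)=\Big(\sum_{s}\big(s(y)^+\big)^\nu\Big)^{1/\nu},\qquad f(y)=\gamma'\nabla G(y)\quad(y\ne0),\qquad f(0)=0,
$$

where the sum is over the $k$ forms and $z^+=\max\{z,0\}$.

### 4.2. The RS Algorithm

The algorithm *Reserve and Steer* (RS) uses an integer $K$, independent of $B$, which is fixed in Lemma B.1. A content $N$ is *safe* if $N_x\ge K+m$ for every $x\in X$ and every buffer has room for a batch of maximal size. We take $B$ large enough that $\lfloor Bn^*\rfloor$, rounded in each coordinate, is safe. RS starts with a fill phase.

**Fill phase.** RS drops all stored packets. It then adds packets one at a time until $N=\lfloor Bn^*\rfloor$, and starts steering in the next cycle.

To add a packet in state $x$, it follows a fixed sequence of efficient operations and outcomes that leads from an arrival state to $x$. It waits for a packet in that arrival state and applies the operations. If an outcome deviates from the sequence, it discards the packet and tries again. All other arrivals are dropped, and unused PEs idle.

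**Steer phase.** In each cycle, with $N$ the content at its start:

1. Compute $f=f(N-Bn^*)$.
2. Accept all arrivals.
3. For every expendable state $x$ with $f_x>0$, drop $K$ packets in state $x$.
4. Let each PE perform an efficient operation that minimizes $\psi_o(f)$.
5. If the resulting content is not safe, start a fill phase in the next cycle.

Safety makes steps 2–4 feasible. While RS steers, all packets stay in $X$ and no cycle is faulty. RS never looks at the modulating state.

### 4.3. Performance Analysis

**Theorem 5.** *For every $0<\gamma'<\gamma$ and all sufficiently large $B$, algorithm RS with target $\gamma'$ satisfies*
$$TP_\infty-TP(\mathrm{RS})\le CB\,e^{-\gamma'B}.$$

The proof is in Appendix B. For critical systems, the drift-plus-penalty method [9, 10] is enough. Appendix C verifies this in our model.

**Proposition 6.** *In every system satisfying (A1)–(A3), $\mathrm{gap}(B)=O(1/B)$.*

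*Proof of Theorem 1.* For (a), Lemma A.4 gives $\gamma>0$. Let $\gamma'\uparrow\gamma$ in Theorem 5, and, if $\gamma$ is finite, let $\gamma'\downarrow\gamma$ in Theorem 3. Part (b) follows from Theorem 4 and Proposition 6. ∎

## 5. The Single Queue

We now return to the single queue of [1], and consider the overloaded case in which unknown packets are in surplus. Formally, some state is expendable, and every $U$-state in $X$ is expendable. A $U$-state with $\lambda_x>1$ is always expendable, since only one packet can be parsed per cycle. Overloaded traffic with no unknown packets is also covered.

Two scalar problems determine the exponent.

**Starvation.** Call a state *useful* if processing it is efficient. For a packet that starts in $x\in X$, let $\tau$ be the number of processing cycles until it leaves or is in a state that is not useful. Put

$$
h^\beta_x=-\ln\mathbb E_x\,e^{-\beta\tau},\qquad \beta^*=\inf\{\beta>0:\Lambda(-h^\beta)+\beta>0\}.
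$$

The infimum is finite, because (A1) bounds $\Lambda$ from below. The number $h_x^{\beta^*}$ measures how well one stored packet protects against idling. Let $h_1$ be its maximum over $X$, and let $h_0$ be its maximum over the expendable states.

**Overflow.** For $\alpha,z>0$, let $f^{\alpha,z}$ equal $\min\{\alpha j,z\}$ on the non-expendable states $(j,v)\in X$, and $0$ elsewhere. Put

$$
\theta=\inf\{z>0:\ \Lambda(f^{\alpha,z})>\alpha\text{ for some }\alpha>0\}.
$$

**Theorem 7.** *Consider a non-critical single queue in which some state is expendable and all $U$-states in $X$ are expendable. If $\theta=\infty$, then $\gamma=h_1$. Otherwise*

$$
\gamma=\max_{0\le a\le1}\min\big\{(1-a)\theta,\ ah_1+(1-a)h_0\big\}=\min\Big\{\theta,\ \frac{\theta h_1}{\theta+h_1-h_0}\Big\}.
$$

The proof, in Appendix D, also identifies an optimal reserve.

- If $h_1=h_0$ or $\theta\le h_0$, it consists of expendable packets attaining $h_0$.
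- Otherwise, a fraction $(\theta-h_0)/(\theta+h_1-h_0)$ of the buffer holds the longest non-expendable packets, and the rest holds expendable packets attaining $h_0$. The fraction is $1$ if $\theta=\infty$.

RS uses a nearby interior point, which adds small stocks of the other states and some free space.

**Corollary 8.** *In the example of Section 1, $\gamma\ge(W-1)\ln(4/3)$. Every algorithm that never parses while a parsed packet is in its buffer has*
$$TP_\infty-TP(\mathrm{Alg})\ge c\,4^{-B}/B,$$
*whatever its admission policy.*

*Proof.* The states are $U$ and $(j,2W)$ for $1\le j<W$. Take $p=(2W+1)/(W+1)$, $u_U=0$ and $u_{(j,2W)}=2W-pj>0$. Every non-idle operation then has $g(o)=0$.

Parsing at rate $2/(W+1)<1/2$ and completing every parsed packet uses all cycles. This primal solution and $(u,p)$ are strictly complementary. So all states are useful, only $U$ is expendable, and idling is inefficient.

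The system is not critical. Indeed, suppose that $f_U=0$ and $f\cdot\mu_o=d$ for all non-idle $o$. Then $f_{(j,2W)}=-dj$, and parsing gives $-d(W-1)/2=d$. Hence $d=0$ and $f=0$.

No non-expendable packet arrives, so $\theta=\infty$. With $s=e^{-\beta}$, the condition $\Lambda(-h^\beta)+\beta>0$ reads $s^W-3s+2>0$. This convex function vanishes at $s=1$ and is negative at $s=3/4$ when $W\ge5$. Hence $\beta^*\ge\ln(4/3)$, and $\gamma=h_1\ge(W-1)\beta^*$.

An algorithm of the stated kind holds at most one parsed packet. Consider any window of $B+W$ cycles. Whatever the history, with probability at least $2^{-(B+W)}2^{-B}$ no packet arrives in the window and every packet parsed in it is short. In that event there is work for at most $B+W-1$ cycles, so the PE idles. Apply Lemma 2. ∎

The second statement covers run-to-completion. It also covers priority by profit-to-work ratio: a parsed packet has ratio above $2$, while the ratio of expected profit to expected work of an unknown packet is $p<2$. As the target gap tends to zero, these rules need more than $(W-1)/5$ times the optimal memory.

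## 6. Conclusions and Future Work

For Markov-modulated traffic satisfying (A1)–(A3), we have determined the asymptotic tradeoff between memory and throughput when packets reveal themselves through processing. The maximizer in (2) answers the admission dilemma by saying what the buffer should contain. Minimizing $\psi_o$ answers the scheduling dilemma.

Several questions remain:

1. What are the subexponential factors in $\mathrm{gap}(B)$? Our constants depend on the model and on $\gamma'$, so the bounds say little about very small buffers.
2. Can (A3) be removed, and can the state space be infinite, as it is for heavy-tailed work?
3. How much does the exponent improve if future arrivals are known but their hidden attributes are not?

## References

[1] I. Cohen, G. Scalosub. Queueing in the mist: buffering and scheduling with limited knowledge. arXiv:1706.08484.

[2] I. Keslassy, K. Kogan, G. Scalosub, M. Segal. Providing performance guarantees in multipass network processors. *IEEE/ACM Trans. Networking* 20, 2012.

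[3] P. Chuprikov, S. Nikolenko, K. Kogan. Priority queueing with multiple packet characteristics. *INFOCOM*, 2015.

[4] Y. Azar, O. Gilon. Buffer management for packets with processing times. *ESA*, 2015.

[5] G. P. Klimov. Time-sharing service systems I. *Theory Probab. Appl.* 19, 1974.

[6] Z. Scully, M. Harchol-Balter. The Gittins policy in the M/G/1 queue. *WiOpt*, 2021.

[7] R. Atar, M. Shifrin. An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. arXiv:1412.6775.

[8] R. Atar, A. Cohen. Asymptotically optimal control for a multiclass queueing model in the moderate deviation heavy traffic regime. *Ann. Appl. Probab.* 27, 2017.

[9] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.

[10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

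[11] L. Huang, M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automatic Control* 56, 2011.

[12] S. Supittayapornpong, M. J. Neely. Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. *INFOCOM*, 2015.

[13] R. Atar, P. Dupuis, A. Shwartz. An escape-time criterion for queueing networks: asymptotic risk-sensitive control via differential games. *Math. Oper. Res.* 28, 2003.

[14] R. Atar, A. Goswami, A. Shwartz. On the risk-sensitive cost for a Markovian multiclass queue with priority. *Electron. Commun. Probab.* 19, 2014.

[15] V. J. Venkataramanan, X. Lin. On the queue-overflow probability of wireless systems: a new approach combining large deviations with Lyapunov functions. *IEEE Trans. Information Theory* 59, 2013.

[16] S. Banerjee, Y. Kanoria, P. Qian. State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959.

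[17] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[18] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix A. Preliminaries

Let $Q$ be the transition matrix of $\xi_t$, and let $M_\xi(f)=\mathbb E[e^{f\cdot A_t}\mid\xi_t=\xi]$. The matrix with entries $Q(\xi,\xi')M_{\xi'}(f)$ is nonnegative and irreducible. By the Perron–Frobenius theorem, its spectral radius is a simple eigenvalue with a positive right eigenvector $\eta_f$, which we normalize to have sum $1$. This eigenvalue is $e^{\Lambda(f)}$ (see [18, Section 3.1]), which gives (3).

Since the eigenvalue is simple, $\Lambda$ and $\eta_f$ are smooth in $f$. Moreover, $\Lambda$ is nondecreasing, $\Lambda(0)=0$ and $\nabla\Lambda(0)=\lambda$. Equation (4) is the Poisson equation, which is solvable for every finite irreducible chain.

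We also need the following strict inequality:

$$
\Lambda(f)<\Lambda(af)/a\qquad\text{if }a>1\text{ and }f\cdot A\not\equiv0.\tag{6}
$$

To see it, note that $M_\xi(f)\le M_\xi(af)^{1/a}$ by Jensen's inequality. For some $\xi$ this is strict, because $f\cdot A_t$ takes both the value zero and a nonzero value. The spectral radius of an irreducible matrix increases strictly with its entries. Hence

$$
\Lambda(f)<\lim_{t\to\infty}\frac1t\ln\mathbb E\prod_{s\le t}M_{\xi_s}(af)^{1/a}\le\Lambda(af)/a,
$$

where the last step is Jensen's inequality again.

**Lemma A.1.** *Every expendable state, and the input of every efficient non-idle operation, lies in $X$. Conversely, every state in $X$ is expendable or is the input of an efficient operation.*

*Proof.* The balance equation at $x$ reads

$$
\lambda_x+\sum_o\pi_oP(o,x)=\delta_x+\sum_{o:\,x(o)=x}\pi_o,
$$

with sums over non-idle operations. For $x\in X$ the left side is positive, which proves the second claim.

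Let $F=S\setminus X$. No flow enters $F$ from arrivals or from $X$. Summing the balance equations over $F$ therefore shows that $\delta=0$ on $F$, and that efficient operations with input in $F$ surely stay in $F$.

Let $F'\subseteq F$ be the set of inputs of these operations. Each of their possible outputs has positive inflow and no drops, so it lies in $F'$. By (A2), $F'$ is empty. ∎

**Lemma A.2.** *Let $f\ne0$ be admissible, with $f\cdot A\equiv0$. Then some efficient operation $o$ has $f\cdot Y_o\le0$ surely, and $f\cdot Y_o<0$ with positive probability.*

*Proof.* Suppose that $\max_xf_x>0$, and let $F$ be the set of maximizers. No state of $F$ is expendable, so each is the input of an efficient operation. By (A2), one of these operations leaves $F$ with positive probability. It has the required property.

Otherwise $f\le0$, and $f\cdot A\equiv0$ forces $f_x=0$ whenever $\lambda_x>0$. Follow a sequence of efficient operations and outcomes from an arrival state to a state of negative weight. The first operation that reaches a negative weight has the required property. ∎

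**Lemma A.3.** *If $f\ne0$ is admissible and $H(af)\le0$ for some $a>1$, then $H(f)<0$.*

*Proof.* Let $o_i$ attain the minimum for PE $i$ in $H(af)$. By Jensen's inequality,

$$
H(f)\le\Lambda(f)+\sum_i\psi_{o_i}(f)\le H(af)/a\le0.
$$

Suppose that $H(f)=0$, so that equality holds in every term. By (6), $f\cdot A\equiv0$, and so $\Lambda(f)=0$. Each $f\cdot Y_{o_i}$ is almost surely a constant $d_i$. This constant is the minimum of $\psi_o(f)$ over the efficient operations of PE $i$, and $\sum_id_i=0$.

If PE $i$ can stall, then $d_i=0$. The other PEs are identical, so they share one value of $d_i$, which must also be zero. Thus $\psi_o(f)\ge0$ for every efficient $o$. This contradicts Lemma A.2. ∎

**Lemma A.4.** *If the system is not critical, then $\gamma>0$.*

*Proof.* For admissible $f$,

$$
H_1(f):=\lambda\cdot f+\sum_i\min_{o\in O_i\text{ efficient}}f\cdot\mu_o\ \le\ \lambda\cdot f+\sum_o\pi_o\,f\cdot\mu_o=f\cdot\delta\le0.
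$$

Equality throughout means that $f$ satisfies both conditions in the definition of criticality, which forces $f=0$. By compactness and homogeneity, $H_1(f)\le-c\|f\|$ for all admissible $f$.

Since $H(f)=H_1(f)+O(\|f\|^2)$ near zero, all threats have Euclidean norm at least some $\epsilon>0$. If $\Delta$ contains the ball of radius $\rho>0$ around $n$, then $\sigma(f)-f\cdot n\ge\rho\|f\|$. Hence $J(n)\ge\rho\epsilon$. ∎

## Appendix B. Proof of Theorem 5

The function $G$ is convex and positively homogeneous. It is positive for $y\ne0$: if all forms are nonpositive, then $y\ge0$ and its sum over each buffer is nonpositive, so $y=0$. Hence $G$ is continuously differentiable away from zero, and $f(y)$ depends only on the direction of $y$. The set $\Gamma=\{f(y):y\ne0\}$ is therefore compact.

We first show that a steering cycle defeats every weight vector in $\Gamma$.

**Lemma B.1.** *There are an integer $K\ge0$ and a constant $\kappa>0$ such that*

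$$
H(f)-K\sum_{x\text{ expendable}}f_x^+\le-\kappa\qquad\text{for all }f\in\Gamma.
$$

*Proof.* Convexity and homogeneity give $\nabla G(y)\cdot y=G(y)>0$, and $\nabla G(y)\cdot y'\le G(y')$ for all $y'$. So every $f\in\Gamma$ is nonzero and satisfies

$$
\sigma(f)-f\cdot n^*=\max_{n\in\Delta}f\cdot(n-n^*)\le\gamma'\max_{n\in\Delta}G(n-n^*)\le\gamma'k^{1/\nu}<J(n^*).
$$

The strict inequality also holds for $af$ when $a>1$ is close to $1$. By the definition of $J$, the vector $af$ is not a threat. If $f$ is admissible, this means that $H(af)\le0$, and Lemma A.3 gives $H(f)<0$.

If $f$ is not admissible, the expression in the lemma is negative for large $K$. The subsets of $\Gamma$ on which the expression is negative are thus relatively open, increase with $K$, and cover $\Gamma$. By compactness one of them is all of $\Gamma$, and the maximum of the expression on $\Gamma$ is then negative. ∎

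*Proof of Theorem 5.* Put $y_t=N_t-Bn^*$ and

$$
Z_t=e^{\gamma'G(y_t)}\,\eta_{f(y_t)}(\xi_t).
$$

We use $Z_t$ only at times when all packets are in $X$. On $\Gamma\cup\{0\}$, the entries of $\eta$ lie between a positive constant and $1$.

*Drift while steering.* Let $t+1$ be a steering cycle, and write $f=f(y_t)$. The step $y_{t+1}-y_t$ is bounded independently of $B$. The functions $f(y)$ and $\ln\eta_{f(y)}$ are uniformly continuous in the direction of $y$. So there is an $R>0$, independent of $B$, such that $\|y_t\|\ge R$ implies

$$
\gamma'G(y_{t+1})\le\gamma'G(y_t)+f\cdot(y_{t+1}-y_t)+\kappa/2,\qquad \eta_{f(y_{t+1})}\le e^{\kappa/2}\eta_f.
$$

The drops and the operations are determined by $\mathcal F_t$. The outcomes are independent of each other and of the arrivals. By (3) and Lemma B.1,

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t\exp\Big(\kappa+H(f)-K\sum_{x\text{ expendable}}f_x^+\Big)\le Z_t.
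$$

If instead $\|y_t\|<R$, then $Z_{t+1}\le C$. So in every steering cycle,

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+C.\tag{7}
$$

*Number of fill phases.* Let $\chi_t$ indicate that cycle $t$ is a steering cycle whose final content is not safe. In that case one of the $k$ forms is at least $B-C$ at $y_t$, so $Z_t\ge ce^{\gamma'B}$.

Let $\tilde Z_t=Z_t$ if cycle $t+1$ is a steering cycle, and let $\tilde Z_t=0$ otherwise. This is determined by $\mathcal F_t$. In every cycle,

$$
\mathbb E\big[\tilde Z_{t+1}+ce^{\gamma'B}\chi_{t+1}\mid\mathcal F_t\big]\le\tilde Z_t+C.
$$

For a steering cycle this follows from (7), since at most one of the two terms on the left is nonzero. For a fill cycle, $\chi_{t+1}=0$, and $\tilde Z_{t+1}$ is nonzero only if $N_{t+1}=\lfloor Bn^*\rfloor$, in which case it is at most $C$.

Summing over $t$ shows that the expected number of fill phases that start by time $T$ is at most $1+CTe^{-\gamma'B}$.

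*Loss of a fill phase.* Whatever the history, an attempt to add one packet takes $O(1)$ cycles in expectation and succeeds with probability at least $c$. The packet being processed always fits, since the rest of the content is at most $\lfloor Bn^*\rfloor$, which is safe.

A fill phase therefore has conditional expected length $O(B)$. Its initial drops cause a loss of $O(B)$, and each of its cycles adds $O(1)$. Its conditional expected loss is thus $O(B)$.

Steering cycles have no loss. Hence $\sum_{t\le T}\mathbb EL_t\le CB(1+Te^{-\gamma'B})$, and Lemma 2 completes the proof. ∎

## Appendix C. Proof of Proposition 6

We first construct $\bar u\ge0$ such that

$$
r(o)+\bar u\cdot\mu_o\le-1\qquad\text{for all non-idle }o.\tag{8}
$$

By (A2), every nonempty $F\subseteq S$ contains a state all of whose operations may leave $F$. Remove such states one at a time, starting from $F=S$. This orders $S$ as $x_1,x_2,\dots$ so that every operation at $x_l$ moves to $\{\bot,x_1,\dots,x_{l-1}\}$ with probability at least some fixed $\epsilon\in(0,1]$.

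Put $\bar u_{x_l}=C_0(1-(\epsilon/2)^l)$. Every operation at $x_l$ then has $\bar u\cdot\mu_o\le-C_0(\epsilon/2)^l$, and a large $C_0$ gives (8).

Let $\omega=c_0B$, with $c_0>0$ small enough that the content $\lceil\omega\bar u\rceil$ fits in the buffers for large $B$. Define

$$
\hat u_x(N)=(\bar u_x-N_x/\omega)^+,\qquad \Phi(N)=-\frac\omega2\sum_x\hat u_x(N)^2.
$$

Then $\nabla\Phi=\hat u$, and $\hat u$ is $1/\omega$-Lipschitz.

The algorithm adds the arrivals and trims each state $x$ to at most $\lceil\omega\bar u_x\rceil$ packets. Trimming changes neither $\hat u$ nor $\Phi$. Let $N'$ be the resulting content. Each PE then performs an operation that maximizes $r(o)+\hat u(N')\cdot\mu_o$.

If $N'_{x(o)}<m$, then (8) bounds this score by $-1+m/\omega$. For large $B$ this is less than the score $0$ of idling. So the chosen operations are feasible.

Since $\hat u(N')\ge0$, weak duality gives

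$$
\lambda\cdot\hat u(N')+\sum_i\max_{o\in O_i}\big(r(o)+\hat u(N')\cdot\mu_o\big)\ge TP_\infty.
$$

Expand $\Phi$ to first order over the arrivals and over the operations, and use $\hat u(N')=\hat u(N_{t-1})+O(1/\omega)$. We obtain

$$
\mathbb E\big[\text{profit in cycle }t+\Phi(N_t)-\Phi(N_{t-1})\big]\ge TP_\infty+\mathbb E\big[\hat u(N_{t-1})\cdot(A_t-\lambda)\big]-C/\omega.
$$

By (4), the middle term on the right equals $\mathbb E[\hat u(N_{t-1})\cdot(\varphi(\xi_{t-1})-\varphi(\xi_t))]$. The vector $\hat u$ is bounded and changes by $O(1/\omega)$ per cycle. Summation by parts therefore bounds the sum of these terms over $t\le T$ by $O(1+T/\omega)$ in absolute value.

Since $|\Phi|=O(B)$, the throughput is at least $TP_\infty-O(1/\omega)$. ∎

## Appendix D. Proof of Theorem 7

*Structure of the fluid solution.* The price $p$ of the PE is positive. Otherwise the dual constraints would make every $u_x$ at least the expected profit of the packet, and no state would be expendable. So idling is inefficient.

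If $(j,v)$ is useful and $j\ge2$, then $u_{(j-1,v)}=u_{(j,v)}+p>0$. Hence $(j-1,v)$ is not expendable, and it is useful by Lemma A.1. Thus $\tau=j$ at every useful known state. By assumption, every non-expendable state of $X$ is known, and by Lemma A.1 it is useful.

For $n\in\Delta$, let $a(n)$ be the mass of $n$ on the non-expendable states. When $\theta=\infty$, we read $(1-a)\theta$ as $\infty$ for all $a\in[0,1]$.

*Lower bound on $\gamma$.* Let $f$ be a threat, and put $\alpha=-\min_{o\text{ efficient}}\psi_o(f)$. Then $\Lambda(f)>\alpha$. For a useful state $x$ with operation $o$,

$$
e^{f_x}\le e^\alpha\sum_yP(o,y)e^{f_y}.
$$

The other states of $X$ are expendable, so $f\le0$ on them. Iterating gives $f_x\le\ln\mathbb E_xe^{\alpha\tau}$ for all $x\in X$. There are three cases.

- If $\alpha=0$, then $f\le0$, which contradicts $\Lambda(f)>0$.
- If $\alpha=-\beta<0$, then $f\le-h^\beta$, and so $\beta\ge\beta^*$. Since $h^\beta$ increases with $\beta$, we get $\sigma(f)-f\cdot n\ge h^{\beta^*}\!\cdot n$.
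- If $\alpha>0$, then $z=\sigma(f)>0$ and $f\le f^{\alpha,z}$, and so $z\ge\theta$. Hence $\sigma(f)-f\cdot n\ge(1-a(n))\theta$.

Therefore

$$
J(n)\ge\min\big\{(1-a(n))\theta,\ h^{\beta^*}\!\cdot n\big\}.
$$

If $h_1>h_0$, place mass $a$ on a state attaining $h_1$, and mass $1-a$ on an expendable state attaining $h_0$. If $h_1=h_0$, the maximum in the theorem is attained at $a=0$, and we place all the mass on that expendable state. In both cases $\gamma$ is at least the stated maximum.

*Upper bound on $\gamma$.* Fix $n\in\Delta$. Let $w$ be the largest remaining work among the non-expendable states of $X$, and put

$$
a=\sum_{(j,v)\in X\text{ non-expendable}}n_{(j,v)}\,\frac jw\ \le\ a(n).
$$

If there are no such states, put $a=w=0$.

Every efficient operation has $\psi_o(-h^\beta)=\beta$. So $-h^\beta$ is a threat for every $\beta$ in the set that defines $\beta^*$. By continuity in $\beta$, and since $\beta^*w\le h_1$,

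$$
J(n)\le h^{\beta^*}\!\cdot n\le a\beta^*w+(1-a(n))h_0\le ah_1+(1-a)h_0.
$$

Now suppose that $\Lambda(f^{\alpha,z})>\alpha$. Every efficient operation has $\psi_o(f^{\alpha,z})\ge-\alpha$, so $f^{\alpha,z}$ is a threat. Replacing $z$ by $\min\{z,\alpha w\}$ does not change this vector, so we may assume that $z\le\alpha w$. Then $\min\{\alpha j,z\}\ge zj/w$ for $j\le w$, which gives $J(n)\le(1-a)z$. Taking the infimum gives $J(n)\le(1-a)\theta$.

The two bounds show that $\gamma$ is at most the stated maximum.

*Evaluation.* If $\theta=\infty$, the maximum is $h_1$. If $\theta\le h_0$, it is $\theta$, attained at $a=0$. Otherwise the two linear functions cross at $a=(\theta-h_0)/(\theta+h_1-h_0)$, where both equal $\theta h_1/(\theta+h_1-h_0)$. ∎
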